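# A Geometric Proof of the Ritter–Schulten Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ritter and Schulten proposed an error-correction rule by which an arm learns, from its own trial movements, the matrix that converts desired velocities into torque pulses. Their main theorem says that the rule converges if the initial relative error has norm below one and the step size obeys an explicit bound. We prove it for the full range of starting values and step sizes, without trace calculations or a study of stationary points. The desired velocities are bounded, independent, identically distributed and not confined to a hyperplane; the last condition is tacit in the original and is necessary. The proof rests on one observation: a trial never lengthens a row of the error matrix, and shortens a nonzero row with positive probability. It gives almost sure convergence and exponential decay of the mean error, and it needs the starting condition only in the operator norm.

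## 1. Introduction

A motor system that learns from its own movements produces its own training data. If its current model of the limb is poor, the movements may miss the very directions in which the model needs correcting. A convergence proof has to show that this does not happen.

Ritter and Schulten [1] met this question when they attached a matrix to each unit of Kohonen's self-organizing map [2] in order to learn ballistic movements (see also [3], Chapter 15). Their Theorem 1 gives conditions under which such a matrix tends to its correct value. They derive a cubic recursion for the error matrix, expand the change of its squared norm by means of traces, and determine the stationary points of the resulting decreasing sequence. That the random sequence actually approaches a stationary point is left to the reader.

We shall instead follow a single row of the error matrix. Each trial shrinks its component along the velocity achieved and leaves the rest alone. Since that velocity is not always perpendicular to the row, the row contracts on the average. This replaces the trace calculation, makes the stationary points irrelevant, and settles the passage to the limit by a geometric series.

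The ingredients have a history. The rule is of Widrow–Hoff type [4]. Matrices that shorten every vector they move are known as paracontracting, and their products are studied in [5]. Iterating an average contraction is the method of Strohmer and Vershynin [6] for the randomized Kaczmarz algorithm, whose almost sure convergence was treated by Chen and Powell [7]. In [6,7] the distribution of the directions is fixed in advance, whereas here it depends on the current error, as in the goal-directed exploration analysed by Rolf and Steil [8]. What we add is that this dependence is harmless: the directions are images of the desired ones under a compact family of invertible matrices. No result of these papers is needed below.

Section 2 fixes the model and Section 3 illustrates the hypotheses. The whole proof consists of steps i)–iii) in Section 4. Section 5 draws two consequences for an idealized network.

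## 2. Model and learning rule

At a fixed arm configuration, a torque pulse $\tau$ produces the velocity $v\in\mathbb R^n$ given by $\tau=A_0v$, where $A_0$ is an unknown invertible matrix. At trial $t$ the learner holds an estimate $A(t)$ and is given a desired velocity $u=u(t)$. It applies $\tau=A(t)u$, observes $v$, and sets

$$A(t+1)=A(t)+\epsilon\,\big(\tau-A(t)v\big)v^T. \tag{1}$$

As in [1], we use the relative error $B(t)=A_0^{-1}A(t)-\mathbf 1$. Multiplying (1) by $A_0^{-1}$ and using $A_0^{-1}\tau=v$ shows that a trial acts by

$$B\;\mapsto\;BT,\qquad T=\mathbf 1-\epsilon vv^T,\qquad v=(\mathbf 1+B)u. \tag{2}$$

We write $|x|$ for Euclidean length and $\langle\cdot\rangle$ for expectation. The $u(t)$ are independent and identically distributed, with $\alpha:=\sup|u|^2<\infty$. We call their distribution *nondegenerate* if there is no $w\ne0$ with $w\cdot u=0$ almost surely.

The symbol $\|B\|$ denotes the operator norm. It is at most the norm $\|B\|_F=(\sum B_{ij}^2)^{1/2}$ used in [1], so the conditions imposed there on $B(0)$ and $\epsilon$ imply ours.

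## 3. Illustration of the Hypotheses

Take $B=\beta ww^T$ with $|w|=1$, so that $\|B\|=\|B\|_F=|\beta|$. A trial changes $B$ by $-\epsilon(Bv)v^T$, and

$$Bv=\beta(1+\beta)(w\cdot u)\,w.$$

If $w\cdot u=0$ almost surely, this error is never corrected, however small $\beta$ is. The convergence theorem therefore fails for every degenerate distribution, and nondegeneracy has to be read into the statement in [1]. The isotropic distribution of the simulations there has this property.

If $\beta=-1$, the error persists for any distribution. Hence the radius one in the theorem cannot be enlarged.

## 4. Convergence of the Learning Rule

Let $u$ be nondegenerate, and suppose that

$$\|B(0)\|\le b<1,\qquad 0<\epsilon<\frac{2}{\alpha(1+b)^2}. \tag{3}$$

**i) No vector gets longer.** Let $\|B\|\le b$. Then $\epsilon|v|^2\le\epsilon\alpha(1+b)^2<2$. The matrix $T$ fixes all vectors perpendicular to $v$, and if $v\neq0$ it multiplies $v$ by $1-\epsilon|v|^2\in(-1,1)$. Therefore

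$$|Tx|\le|x|,\quad\text{with equality only if } x\cdot v=0. \tag{4}$$

In particular $\|BT\|\le\|B\|$, so $\|B(t)\|\le b$ for all $t$.

**ii) Every nonzero vector gets shorter on the average.** Let $\|B\|\le b$ and $|x|=1$. Since $b<1$, the vector $w=x+B^Tx$ is nonzero. So $x\cdot v=w\cdot u$ is nonzero with positive probability, and (4) gives $\langle|Tx|\rangle_u<1$. This average is continuous in $(B,x)$ by bounded convergence. Its maximum $q$ on the compact set $\{\|B\|\le b,\ |x|=1\}$ is therefore less than one, and

$$\langle|Tx|\rangle_u\le q\,|x|\qquad\text{for all } x \text{ and all } B \text{ with } \|B\|\le b. \tag{5}$$

**iii) Every row tends to zero.** Let $x(t)$ be a given row of $B(t)$, written as a column. As $T$ is symmetric, (2) says $x(t+1)=Tx(t)$. Since $u(t)$ is independent of $B(t)$, (5) gives $\langle|x(t)|\rangle\le q^t|x(0)|\le q^tb$. Thus $\sum_t|x(t)|$ has finite expectation. It is then finite almost surely, and its terms tend to zero.

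The norm of a matrix is at most the sum of the lengths of its rows, so we have proved

**Theorem 1:** *Let the desired velocities be independent, identically distributed and nondegenerate, with $\alpha=\sup|u|^2<\infty$. Let $\|B(0)\|<1$ and $0<\epsilon<2/\big(\alpha(1+\|B(0)\|)^2\big)$. Then almost surely $B(t)\to0$, that is, $A(t)\to A_0$. Moreover $\langle\|B(t)\|\rangle\le n\|B(0)\|\,q^t$ for some $q<1$.*

We add two remarks, which the proof does not need. Both use the quantitative form of (4), a row-wise version of Eq. (13) of [1]:

$$|Tx|^2=|x|^2-\epsilon(2-\epsilon|v|^2)(x\cdot v)^2\le|x|^2-c\,(x\cdot v)^2, \tag{6}$$

where $c=\epsilon\big(2-\epsilon\alpha(1+b)^2\big)>0$.

First, the rate can be made explicit. Let $\mu>0$ be the least eigenvalue of $\langle uu^T\rangle$. In step ii) we have $|w|\ge1-b$, so (6) and the Cauchy–Schwarz inequality give

$$q^2\le1-c\mu(1-b)^2.$$

Second, a degenerate distribution still teaches all the directions that it contains. Step i) does not use nondegeneracy. Summing (6) over rows and trials, and using $|Bv|=|(\mathbf 1+B)Bu|\ge(1-b)|Bu|$, we obtain

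$$\sum_t|B(t)u(t)|^2\le\frac{\|B(0)\|_F^2}{c(1-b)^2}.$$

If $e_i$ are orthonormal eigenvectors of $\langle uu^T\rangle$ with eigenvalues $\mu_i$, the left side has expectation $\sum_t\sum_i\mu_i\langle|B(t)e_i|^2\rangle$. Hence $B(t)e_i\to0$ almost surely whenever $\mu_i>0$. In other words, $B(t)$ tends to zero on the span of the support of $u$.

## 5. Consequences for the Network

Ritter and Schulten argue, neglecting terms of second order in the adjustments, that cooperation between units improves both the speed and the range of convergence. Section 4 leads to bounds on both effects in which no terms are neglected.

We adopt their idealization. There are $N$ units $y$ with a common target $A_0$ and errors $B_y$. At each trial a unit $s$ is selected uniformly, independently of $u$ and of the past, and all units are updated by

$$B_y\;\mapsto\;(1-h_{ys})B_y+h_{ys}B_sT_s. \tag{7}$$

Here $T_s$ is formed from $B_s$ as in (2), and the weights $h_{ys}=h_{sy}\in[0,1]$ are constant in time. We assume that $h:=\min_s\sum_yh_{ys}>0$ and that $u$ is as in Theorem 1.

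**Theorem 2:** *Suppose that every $B_y(0)$ satisfies (3) with the same $b$, and let $q$ be as in (5). Then all $B_y(t)\to0$ almost surely, and*

$$\frac1N\sum_y\langle\|B_y(t)\|\rangle\le nb\Big(1-\frac{(1-q)h}{N}\Big)^t.$$

*Proof:* The ball $\|B\|\le b$ is convex, so by step i) no $B_y$ leaves it. Fix a row index, let $x_y$ be that row of $B_y$, and put $S=\sum_y|x_y|$. By (5), (7) and the triangle inequality, the change of $S$ in one trial obeys

$$\langle\Delta S\rangle_{s,u}\le\frac1N\sum_{y,s}h_{ys}\big(q|x_s|-|x_y|\big)=-\frac{1-q}{N}\sum_{y,s}h_{ys}|x_s|\le-\frac{(1-q)h}{N}\,S.$$

The equality uses the symmetry of the weights, as in Eq. (24) of [1]. Now conclude as in step iii). ∎

For isolated units, $h_{ys}=\delta_{ys}$ and $h=1$. Cooperation thus multiplies the guaranteed relative decrease per trial by $h$.

The next result allows some units to start outside the unit ball. Its variance estimate follows the method of Frasca and Hendrickx [9] for randomized averaging.

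**Theorem 3:** *Suppose that the pairs with $h_{ys}>0$ connect all units, and that $h_{ys}\le\eta<1$ for $y\ne s$. Let the $N$ numbers $\|B_y(0)\|$ have mean $m<1$, variance $\sigma^2$ and maximum $R$, and let $0<\epsilon<2/\big(\alpha(1+R)^2\big)$. Then all $B_y(t)\to0$, except on an event of probability at most*

$$\frac{\eta\,\sigma^2}{(1-\eta)(1-m)^2}. \tag{8}$$

*Proof:* Start with $r_y(0)=\|B_y(0)\|$, and change these numbers at each trial by $\Delta r_y=h_{ys}(r_s-r_y)$. Step i) did not use $b<1$, so it applies with $b=R$. Induction then gives $\|B_y(t)\|\le r_y(t)\le R$.

Let $M$ and $Q$ be the means over $y$ of $r_y$ and $r_y^2$, and put $D=N^{-2}\sum_{y,s}h_{ys}(r_s-r_y)^2$. We have $(\Delta M)^2\le N^{-1}\sum_y(\Delta r_y)^2$ and

$$\Delta(r_y^2)=h_{ys}(r_s^2-r_y^2)-h_{ys}(1-h_{ys})(r_s-r_y)^2.$$

Averaging over $y$ and $s$ and using the symmetry of the weights yields

$$\langle\Delta M\rangle_s=0,\qquad\langle(\Delta M)^2\rangle_s\le\eta D,\qquad\langle\Delta Q\rangle_s\le-(1-\eta)D.$$

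Since $Q(0)=m^2+\sigma^2$ and $\langle Q(t)\rangle\ge\langle M(t)\rangle^2=m^2$, it follows that $\sum_t\langle D(t)\rangle\le\sigma^2/(1-\eta)$. So $D(t)\to0$ almost surely, and by connectedness all differences $r_y-r_s$ tend to zero.

Every $r_y$ therefore tends to the limit $M_\infty$ of the bounded martingale $M$. This limit has mean $m$ and variance $\sum_t\langle(\Delta M)^2\rangle\le\eta\sigma^2/(1-\eta)$. By Chebyshev's inequality, the probability that $M_\infty\ge1$ is at most (8).

If $M_\infty<1$, then $\max_y\|B_y(t_0)\|<1$ for some $t_0$. For each fixed $t_0$, Theorem 2, applied conditionally on the first $t_0$ trials, gives convergence almost surely on the event that this inequality holds. Taking the union over $t_0$ completes the proof. ∎

The bound (8) tends to zero with $\eta$. This gives a precise form to the assertion in [1] that, for small adjustments, a mean initial error below one suffices. We do not treat the further enlargement of this threshold proposed there, or the separate result on attraction to undesired stationary points.

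## 6. Conclusion

Each of the two numerical conditions in the Ritter–Schulten theorem has one role. The bound on $\epsilon$ prevents a trial from lengthening any row of the error matrix. The bound on the initial error keeps $\mathbf 1+B$ invertible, so that the velocities achieved explore every direction if the desired ones do. Compactness turns these two facts into a uniform contraction in the mean, and the theorem follows. For symmetrically coupled, uniformly selected units with a common target, the same contraction leads to the network bounds of Section 5.

---

1. Ritter H., Schulten K.: Extending Kohonen's Self-Organizing Mapping Algorithm to Learn Ballistic Movements. In R. Eckmiller, C. von der Malsburg (eds), Neural Computers, Springer 1988

2. Kohonen T.: Self-organized Formation of Topologically Correct Feature Maps. Biol. Cybern. **43**, pp. 59–69 (1982)

3. Ritter H., Martinetz T., Schulten K.: Neural Computation and Self-Organizing Maps: An Introduction. Addison-Wesley 1992

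4. Widrow B., Hoff M.E.: Adaptive Switching Circuits. IRE WESCON Convention Record, Part 4, pp. 96–104 (1960)

5. Bru R., Elsner L., Neumann M.: Convergence of Infinite Products of Matrices and Inner–Outer Iteration Schemes. Electron. Trans. Numer. Anal. **2**, pp. 183–193 (1994)

6. Strohmer T., Vershynin R.: A Randomized Kaczmarz Algorithm with Exponential Convergence. J. Fourier Anal. Appl. **15**, pp. 262–278 (2009)

7. Chen X., Powell A.M.: Almost Sure Convergence of the Kaczmarz Algorithm with Random Measurements. J. Fourier Anal. Appl. **18**, pp. 1195–1214 (2012)

8. Rolf M., Steil J.J.: Explorative Learning of Inverse Models: a Theoretical Perspective. Neurocomputing **131**, pp. 2–14 (2014)

9. Frasca P., Hendrickx J.M.: On the Mean Square Error of Randomized Averaging Algorithms. Automatica **49** (2013); arXiv:1111.4572
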